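\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\w}{\mathbf{w}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\pol}{\bm{\pi}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{The Price of Re-Planning in Receding Horizon Regret Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A receding horizon controller plans from the measured state and discards earlier observations. When the objective is regret relative to a clairvoyant policy, these observations matter, and we determine what discarding them costs. We consider null controllable and detectable linear systems started at rest, with quadratic costs and either no constraints or strictly feasible compact convex constraints. We compare the best scheme that re-plans every $s$ steps with the best safe causal policy, nonlinear policies included. In the limit of long periods, the ratio of their worst-case regrets per unit of disturbance energy is at most $4/3$ without constraints, $3/2$ with constraints, and $2$ if the clairvoyant policy must also obey the constraints. All three constants are sharp: on some plants, every deterministic periodic scheme loses nearly this factor, whatever its period, horizon, and terminal ingredients. For short periods, the worst-case loss relative to a policy that responds to the last $L$ disturbances is of order $\log^2(L/s)$ against the unconstrained clairvoyant policy and of order $L/s$ against the constrained one. Last, a random phase of the schedule removes the loss as $s$ grows, in expectation for disturbances chosen independently of the phase.
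\end{abstract}

\section{Introduction}
In $\mathcal{H}_2$ and $\mathcal{H}_\infty$ control with full state measurements, the current state contains everything that an optimal controller needs to know about the past \cite{hassibi}. Model predictive control relies on this fact. It measures the state, computes a plan, executes part of it, and starts again \cite{rawlings,goulart}.

Regret-optimal control evaluates a controller by its excess cost over a clairvoyant policy that knows all disturbances in advance. Without constraints, the worst-case regret can be minimized exactly \cite{goel,sabag}, and recent work treats preview \cite{liu} and finite-state systems \cite{polatov}. With constraints, optimal linear policies over a finite horizon are obtained by semidefinite programming \cite{martin22,didier}, and the clairvoyant policy may itself be required to be safe \cite{martin22}. The state no longer summarizes the past in these problems, because the regret caused by earlier inputs depends on disturbances that are still to come. The resulting dynamic inconsistency of minimax regret is known in decision theory \cite{hayashi}.

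Martin, Furieri, D\"orfler, Lygeros, and Ferrari-Trecate \cite{martin23} proposed to solve a safe regret minimization problem every $s$ steps, starting each time from the measured state. The regret level in their guarantee is never below the level of an auxiliary $\mathcal{H}_\infty$ controller, and it is not compared with the optimal regret. In their experiments, the scheme behaves like $\mathcal{H}_2$ control when $s=1$ and often improves when it re-plans less frequently. This leaves a basic question open. How close to the optimal safe regret can a controller of this kind come, and how does the answer depend on $s$?

\emph{Contributions:} We answer this question in the worst case over plants, under the controllability and strict feasibility assumptions of Section~\ref{sec:problem}. Table~\ref{tab} summarizes the results. Infrequent re-planning is optimal up to a universal constant, which we determine exactly in three settings. The constant exceeds one, so no choice of horizon, objective, or terminal ingredients makes deterministic periodic re-planning regret-optimal in general. A random phase closes the gap. Our lower bounds apply to every scheme with the information structure of \cite{martin23}. Our upper bounds concern schemes that we construct, not the particular program solved in \cite{martin23}. They are existence results in general; for linear reference policies, the online problem is a least-norm problem.

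\begin{table}[h]
\caption{Worst-case factor by which re-planning every $s$ steps increases the regret.}
\label{tab}
\centering
\begin{tabular}{c|cc|cc}
\hline
Setting & Controller & Clairvoyant policy & $s\to\infty$ & Window $L$, $L/s\to\infty$\\
\hline
(U) & unconstrained & unconstrained & $4/3$ & $\Theta(\log^2(L/s))$\\
(C) & constrained & unconstrained & $3/2$ & $\Theta(\log^2(L/s))$\\
(S) & constrained & constrained & $2$ & $\Theta(L/s)$\\
\hline
\end{tabular}
\end{table}

Several of our tools come from elsewhere. Explaining the measured state by a least-norm fictitious disturbance was used in \cite{rakovic} to obtain set invariance. Averaging staggered plans and randomizing their schedule are devices from online optimization with predictions \cite{lin12,lin20}. The constant $4/3$ and the logarithm reflect the known norms of triangular truncation \cite{angelos,kwapien}, and one proof uses the required supply of \cite{willems}. To our knowledge, neither the upper nor the lower bounds in Table~\ref{tab} have appeared for receding horizon control.

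\emph{Organization:} Section~\ref{sec:problem} states the problem. Section~\ref{sec:window} shows that policies with a finite window approach the optimal regret. Section~\ref{sec:upper} converts them into receding horizon schemes. Section~\ref{sec:lower} gives matching lower bounds, and Section~\ref{sec:conclusion} concludes. Longer proofs are in the appendix.

\emph{Notation:} Boldface letters denote signals, operators, and policies. We write $|\cdot|$ for the Euclidean norm and $\norm{\cdot}$ for $\ell_2$ and operator norms. Signals are zero at negative times. For an integer interval $I=[a,b)$, we set $\w_I=(w_a,\dots,w_{b-1},0,0,\dots)$. Inequalities and minima of vectors are element-wise, $e_i$ is a coordinate vector, and $\mathbf 1$ is the all-ones vector. In the upper bounds, $C$ denotes constants that depend only on the problem data and, where a policy is given, on a bound on its gain.

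\section{Problem Statement and Preliminaries}
\label{sec:problem}
We study the system
\begin{equation}
x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_0=0,
\end{equation}
with $x_t\in\mathbb{R}^n$ and $u_t\in\mathbb{R}^m$. A disturbance $\w$ is a finitely supported sequence with entries in a compact convex set $\mathcal W$ that has the origin in its interior. With $z_t=(x_t,u_t)$, the cost of a trajectory is
\[
J(\z)=\sum_{t\ge0}\ell(z_t),\qquad \ell(z)=x^\top Qx+u^\top Ru,\qquad Q\succeq0,\ R\succ0 .
\]
A policy $\pol$ selects $u_t$ as an arbitrary function of $w_0,\dots,w_{t-1}$, and we denote its cost by $J(\pol,\w)$. It is \emph{safe} if $z_t\in\mathcal Z$ for all $t$ and $\w$. It has \emph{margin} $\delta$ if $\mathcal Z$ always contains the ball of radius $\delta$ around $z_t$.

The clairvoyant cost $J^c(\w)$ is the infimum of $J$ over all trajectories driven by $\w$ that remain in a set $\mathcal Z^c$. We distinguish three settings and attach a constant $\kappa$ to each:
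\begin{itemize}
\item[(U)] $\mathcal Z=\mathcal Z^c=\mathbb{R}^{n+m}$, as in \cite{sabag}, with $\kappa=4/3$;
\item[(C)] $\mathcal Z$ is compact and convex and $\mathcal Z^c=\mathbb{R}^{n+m}$, which is the benchmark of \cite{martin23}, with $\kappa=3/2$;
\item[(S)] $\mathcal Z=\mathcal Z^c$ is compact and convex, with $\kappa=2$.
\end{itemize}
The \emph{regret gain} of a safe policy is the least $\gamma\in[0,\infty]$ such that
\begin{equation}
\label{eq:gain}
J(\pol,\w)-J^c(\w)\le\gamma^2\norm{\w}^2\quad\text{for all }\w .
\end{equation}
We denote its infimum over all safe policies by $\gamma_\star$. The following assumptions hold throughout.

\begin{assumption}
\label{as:1}
The pair $(A,Q^{1/2})$ is detectable, and $(A,B)$ is null controllable, that is, $A+BG_0$ is nilpotent for some $G_0$.
\end{assumption}
\begin{assumption}
\label{as:2}
In (C) and (S), some policy $\pol_f$ has a positive margin and a finite $\ell_2$ gain from $\w$ to $\z$.
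\end{assumption}

These assumptions give $\gamma_\star<\infty$ and $J^c(\w)\le C\norm{\w}^2$. Detectability also gives $\norm{\z}^2\le C(J(\z)+\norm{\w}^2)$. A policy with finite regret gain therefore satisfies
\begin{equation}
\label{eq:l2}
\norm{\z}\le C\norm{\w}.
\end{equation}
In particular, it stays at rest until it observes a nonzero disturbance.

\subsection{Receding Horizon Schemes}
A \emph{scheme} with period $s$ and phase $\varphi\in\{0,\dots,s-1\}$ re-plans at the times $t_j=\varphi+js$, $j\in\mathbb Z$. It is a policy of the form
\begin{equation}
\label{eq:scheme}
u_t=\mu_t(x_{t_j},x_{t_j+1},\dots,x_t),\qquad t_j\le t<t_{j+1},
\end{equation}
with arbitrary maps $\mu_t$. This covers every controller that computes a feedback plan from $x_{t_j}$ and applies its first $s$ moves, including that of \cite{martin23}. A scheme can reconstruct the disturbances that have occurred since $t_j$. We denote by $\gamma_s$ the infimum of the regret gain over safe schemes with period $s$. Clearly $\gamma_s\ge\gamma_\star$, and we call $\gamma_s^2/\gamma_\star^2$ the price of re-planning.

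\subsection{The Unconstrained Clairvoyant Policy}
Let $P$ be the stabilizing solution of the LQR Riccati equation. Set $S=R+B^\top PB$, $G=S^{-1}B^\top PA$, and $A_c=A-BG$, and define
\[
v_t=S^{1/2}(u_t+Gx_t),\qquad (\F\w)_t=\sum_{j\ge0}F_jw_{t+j},\qquad F_j=S^{-1/2}B^\top(A_c^\top)^jP .
\]
The next lemma adapts results of \cite{sabag} to our setting.

\begin{lemma}
\label{le:identity}
In (U) and (C), every trajectory of finite cost satisfies $J(\z)-J^c(\w)=\norm{\mathbf v+\F\w}^2$. The Hankel matrix $[F_{i+j}]_{i,j\ge0}$ has norm at most $\gamma_\star$. In (U), a linear policy attains $\gamma_\star$.
\end{lemma}

\section{Minimal Regret with a Finite Window}
\label{sec:window}
We say that a policy has \emph{window} $L$ if its closed-loop trajectory satisfies
\[
z_t=\Phi(w_{t-L},\dots,w_{t-1})
\]
for a single map $\Phi$. For linear $\Phi$, these are the finite impulse responses of system level synthesis \cite{wang}. To construct such policies, we restart a given policy on the intervals of a random partition and average the trajectories. Let $\mathcal P_N$ be the partition of $\mathbb Z$ into intervals of a common length, where the length is uniform on $\{N,\dots,2N-1\}$ and the offset is uniform given the length.

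\begin{lemma}
\label{le:average}
Let $\pol$ have a finite $\ell_2$ gain and let $N\ge n$. There is a policy $\bar{\pol}$ with window $2N+n$, which is linear if $\pol$ is, such that
\[
J(\bar{\pol},\w)\le\E\sum_{I\in\mathcal P_N}J(\pol,\w_I)+CN^{-1/2}\norm{\w}^2 .
\]
In (C) and (S), if $\pol$ has margin $\delta\ge C/N$, then $\bar{\pol}$ has margin $\delta-C/N$.
\end{lemma}

The benchmark can be split in the same way, even when it is constrained.

\begin{lemma}
\label{le:split}
Let $\mathcal P$ be a random partition of $\mathbb Z$ into finite intervals, in which each integer is a left endpoint with probability at most $1/N$. For all sufficiently large $N$,
\[
\E\sum_{I\in\mathcal P}J^c(\w_I)\le J^c(\w)+CN^{-1/2}\norm{\w}^2 .
\]
\end{lemma}

\begin{proposition}
\label{pr:window}
For all sufficiently large $L$, some safe policy with window $L$ has a regret gain $\gamma$ with $\gamma^2\le\gamma_\star^2+CL^{-1/2}$. In (U), this policy can be chosen linear.
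\end{proposition}
\begin{proof}
Let $N=\lfloor(L-n)/2\rfloor$. Take a safe policy whose squared regret gain is at most $\gamma_\star^2+1/N$, linear in (U). In (C) and (S), form a convex combination with $\pol_f$ that gives weight $C/N$ to the latter. This provides the margin needed in Lemma~\ref{le:average} and adds at most $C\norm{\w}^2/N$ to the cost. Now apply Lemma~\ref{le:average}, then \eqref{eq:gain} on each interval, and then Lemma~\ref{le:split}.
\end{proof}

\section{Receding Horizon Control with Near-Minimal Regret}
\label{sec:upper}
Fix a safe policy $\pol$ with window $L$ and finite regret gain $\gamma$. A \emph{past} $\p$ is a finite sequence with entries in $\mathcal W$. Let $\chi(\p)$ be the state that $\pol$ reaches after $\p$; we say that $\p$ \emph{explains} this state. By \eqref{eq:l2},
\begin{equation}
\label{eq:chi}
|\chi(\p)|\le C\norm{\p}.
\end{equation}
Let $\z^+(\p,\q)$ be the remaining trajectory of $\pol$ when $\p$ is followed by a disturbance $\q$. It starts at $\chi(\p)$, remains in $\mathcal Z$, depends causally on $\q$, and is independent of $\p$ after $L$ steps.

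All our schemes follow one principle. At a re-planning time, they select a past that explains the measured state, or a mixture of such pasts, and continue as $\pol$ would. They differ in how the past is selected.

\subsection{Guarantees for Every Period}
The regret of $\pol$ limits the harm that a wrong explanation can do.

\begin{lemma}
\label{le:exchange}
If $\p$ and $\p'$ explain the same state, then, for every $\q$,
\[
J(\z^+(\p,\q))-J(\z^+(\p',\q))\le\gamma^2\big(\norm{\p}^2+\norm{\q_{[0,L)}}^2\big).
\]
\end{lemma}
\begin{proof}
The two trajectories agree after $L$ steps, so we may replace $\q$ by $\q_{[0,L)}$. Under the disturbance $(\p,\q)$, the clairvoyant policy may follow $\pol$ during $\p$ and then follow $\z^+(\p',\q)$. The left-hand side is thus at most the regret of $\pol$ on $(\p,\q)$.
\end{proof}

\begin{theorem}
\label{th:period}
Let Assumptions~\ref{as:1}--\ref{as:2} hold, and let a safe policy with window $L$ have regret gain $\gamma<\infty$. The following statements hold for every $s\ge1$.
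\begin{itemize}
\item[(a)] In all three settings, $\gamma_s^2\le(1+\lceil2L/s\rceil)\gamma^2$. Moreover, for every $\epsilon>0$ there are safe schemes, one for each phase, whose regret averaged over the phases is at most $(1+2L/s+\epsilon)\gamma^2\norm{\w}^2$ for every $\w$.
\item[(b)] In (U) and (C), $\gamma_s\le\big(35+2\lceil\log_2\max\{1,L/s\}\rceil\big)\gamma$.
\end{itemize}
\end{theorem}

\subsection{The Cost of a Single Re-Planning Step}
For $s\ge2L$, Theorem~\ref{th:period}(a) gives the factor two. Against the unconstrained benchmark, convexity improves it. For a finitely supported distribution $\nu$ on pasts that explain $x$, let $\z^+(\nu,\q)$ be the corresponding average of $\z^+(\cdot,\q)$. This is again a safe causal trajectory from $x$.

\begin{proposition}
\label{pr:single}
Consider (U) or (C), and let $s\ge L$ and $\epsilon>0$. For every $x\in\chi(\mathcal W^s)$ there is a finitely supported distribution $\nu_x$ on $\{\p\in\mathcal W^s:\chi(\p)=x\}$ with the following property. For every $\p$ in this set and every $\q$, the trajectory that follows $\pol$ during $\p$ and then follows $\z^+(\nu_x,\q)$ has regret at most
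\[
\big(\tfrac32\gamma^2+\epsilon\big)\big(\norm{\p}^2+\norm{\q}^2\big).
\]
If $\pol$ is linear, the first factor can be replaced by $\frac43\gamma^2$, with $\nu_x$ concentrated on
\begin{equation}
\label{eq:qp}
\hat{\p}(x)=\operatorname{argmin}\big\{\norm{\p}^2:\ \p\in\mathcal W^s,\ \chi(\p)=x\big\}.
\end{equation}
\end{proposition}

\subsection{Guarantees for Long Periods}
Widely spaced re-planning steps barely interact, which leads to our main guarantee.

\begin{theorem}
\label{th:main}
Let Assumptions~\ref{as:1}--\ref{as:2} hold. For all sufficiently large $s$,
\[
\gamma_s^2\le\kappa\,\gamma_\star^2+Cs^{-1/3},
\]
where $\kappa=4/3$ in (U), $\kappa=3/2$ in (C), and $\kappa=2$ in (S).
\end{theorem}

The schemes in Theorem~\ref{th:main} are safe at all times and $\ell_2$-stable by \eqref{eq:l2}. The proof also applies in (C) to any safe \emph{linear} policy with window $L$ and regret gain $\gamma$. It shows that the scheme based on \eqref{eq:qp} has squared regret gain at most $\frac43\gamma^2+C(L/s+s^{-1/2})$ for large $s\ge4L$. Only the last $L$ entries of $\hat{\p}(x)$ can be nonzero. For polytopic $\mathcal W$, this scheme therefore solves a quadratic program in $nL$ variables at each re-planning time.

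The factor $\kappa$ can be avoided if the disturbance does not know the schedule.

\begin{corollary}
\label{co:random}
Let Assumptions~\ref{as:1}--\ref{as:2} hold. In each setting and for all sufficiently large $s$, there are safe schemes $\bm\mu^0,\dots,\bm\mu^{s-1}$ with period $s$ such that, for a uniformly random phase $\varphi$ and every fixed $\w$,
\[
\E\,J(\bm\mu^\varphi,\w)-J^c(\w)\le\big(\gamma_\star^2+Cs^{-1/3}\big)\norm{\w}^2 .
\]
\end{corollary}
\begin{proof}
Combine Proposition~\ref{pr:window} and Theorem~\ref{th:period}(a) with $L=\lceil s^{2/3}\rceil$ and $\epsilon=1/s$.
\end{proof}

\section{Worst-Case Instances}
\label{sec:lower}
We now show that the constants of Theorem~\ref{th:main} and the growth rates of Theorem~\ref{th:period} cannot be improved.

\begin{theorem}
\label{th:lower}
Fix one of the three settings and $\delta>0$. There are instances that satisfy Assumptions~\ref{as:1}--\ref{as:2}, with polyhedral $\mathcal W$ and $\mathcal Z$, as follows.
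\begin{itemize}
\item[(a)] One instance has $\gamma_\star^2\le1+\delta$ and $\gamma_s^2\ge\kappa-\delta$ for every $s\ge1$.
\item[(b)] For any $s,K\ge1$, one instance has a safe policy with window $L=K\max\{s,2\}+1$ and squared regret gain at most $1+\delta$, while
\[
\gamma_s^2\ge\pi^{-2}\log^2(K+1)-\delta\ \text{ in (U) and (C)},\qquad \gamma_s^2\ge K+1-\delta\ \text{ in (S)}.
\]
\end{itemize}
The lower bounds on $\gamma_s$ remain valid if an additive constant is allowed in \eqref{eq:gain}, as in \cite{martin23}.
\end{theorem}

In each instance, a disturbance $p$ appears shortly before a re-planning time and leaves the state without revealing its direction. The direction of $p$ determines for which later disturbance $q$ the earlier inputs will turn out to be poor. A policy that remembers $p$ protects itself against exactly this $q$. A scheme cannot, and it incurs regret both before and after re-planning.

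Part (b) gives a worst-case counterpart to the observation in \cite{martin23} that less frequent optimization can perform better. In (S), each of $K$ successive re-planning steps can add the entire optimal regret once more.

\section{Conclusion}
\label{sec:conclusion}
For null controllable and detectable linear systems started at rest, with strictly feasible convex constraints or none, we have determined the worst-case price of periodic re-planning. Its limit for long periods is $4/3$, $3/2$, or $2$, depending on who must obey the constraints, and a random phase removes it. For short periods it grows at the rates in Table~\ref{tab}. We have not optimized the error term $s^{-1/3}$, and we give no efficient method for computing near-optimal nonlinear policies. Event-triggered schedules, nonzero initial states, and merely stabilizable plants remain to be studied.

\appendix

\subsection{Proof of Lemma~\ref{le:identity}}
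A trajectory of finite cost is square summable. The Riccati equation gives
\[
\ell(z_t)=x_t^\top Px_t-x_{t+1}^\top Px_{t+1}+|v_t|^2+2w_t^\top Px_{t+1}-w_t^\top Pw_t .
\]
Sum over $t$ and use $x_{t+1}=A_cx_t+BS^{-1/2}v_t+w_t$. This gives $J(\z)=\norm{\mathbf v}^2+2\langle\mathbf v,\F\w\rangle+c(\w)$, where $c(\w)$ does not depend on $\mathbf v$. Minimizing over $\mathbf v\in\ell_2$ proves the identity.

If $\w$ vanishes before time $a$, a policy with finite regret gain $\gamma$ has $v_t=0$ for $t\le a$. Hence $\sum_{t\le a}|(\F\w)_t|^2\le\gamma^2\norm{\w}^2$. Every finitely supported sequence can be scaled into $\mathcal W$, so letting $a\to\infty$ bounds the Hankel norm by $\gamma$. By the matrix Nehari theorem \cite[Ch.~2]{peller}, some bounded strictly causal time-invariant operator $\mathbf N$ has $\norm{\F+\mathbf N}$ at most the Hankel norm. In (U), the policy $\mathbf v=\mathbf N\w$ is therefore optimal.

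\subsection{Proof of Lemma~\ref{le:average}}
Let $\z^a$ be the trajectory of $\pol$ started from rest at time $a$ and driven by $w_a,w_{a+1},\dots$. For $I=[a,b)$, let $\mathbf r^I$ be zero before time $b$, and then follow the undisturbed response from $x^a_b$ under $u=G_0x$. It is supported in $[b,b+n)$. By superposition,
\[
\bar{\z}=\E\sum_{I=[a,b)\in\mathcal P_N}\big(1_I\z^a+\mathbf r^I\big)
\]
is a causal trajectory driven by $\w$. The law of $\mathcal P_N$ is shift invariant, so $\bar{\z}$ defines a policy with window $2N+n$. The construction preserves linearity.

A given interval belongs to $\mathcal P_N$ with probability at most $N^{-2}$. Causality and the $\ell_2$ gain of $\pol$ give
\[
\E\sum_I\norm{\mathbf r^I}^2\le\frac{C}{N^2}\sum_a\sum_{a<b<a+2N}|x^a_b|^2\le\frac{C}{N^2}\sum_a\norm{\w_{[a,a+2N)}}^2\le\frac CN\norm{\w}^2 .
\]
The signals $\mathbf r^I$ of one partition have disjoint supports, and $J(\sum_I1_I\z^a)\le\sum_IJ(\pol,\w_I)\le C\norm{\w}^2$. The cost bound follows from convexity of $J$ and the Cauchy--Schwarz inequality.

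At each time, the first part of $\bar z_t$ is a convex combination of points with margin $\delta$. The second part has norm at most $C/N$, because $\mathcal Z$ is bounded and $(t-n,t]$ contains a left endpoint with probability at most $n/N$.

\subsection{Proof of Lemma~\ref{le:split}}
Fix an auxiliary policy with window $L_f$ and finite $\ell_2$ gain. In (U) and (C), take $u=G_0x$. In (S), apply Lemma~\ref{le:average} to $\pol_f$, so that the auxiliary policy also has a margin $\delta_f>0$. Let $\z^c$ be a clairvoyant trajectory of cost at most $J^c(\w)+\norm{\w}^2/N$. Then $\norm{\z^c}\le C\norm{\w}$.

Put $M=\sqrt N$ and $\delta=C_0/M$, with $C_0$ chosen below and $N$ so large that $\delta<1$. For $I=[a,b)$, let $\z^I$ be the response of the auxiliary policy to $1_I\w$. Define
\[
\theta_t=(1-\delta)\min\Big\{1,\frac{t-a}{M},\frac{b-t}{M}\Big\}\ \text{ on }[a,b],\qquad\theta_t=0\ \text{ elsewhere},\qquad \tilde z_t=\theta_tz^c_t+(1-\theta_t)z^I_t .
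\]
Then $\tilde x_a=0$ and
\[
A\tilde x_t+B\tilde u_t+1_I(t)w_t=\tilde x_{t+1}+d_t,\qquad d_t=(\theta_t-\theta_{t+1})(x^c_{t+1}-x^I_{t+1}).
\]
Let $\mathbf r^I$ be the response of $u=G_0x$ to the disturbance $\mathbf d$. Then $\tilde{\z}+\mathbf r^I$ starts from rest at time $a$ and is driven by $1_I\w$. In (S), $\tilde{\z}$ has margin $\delta\delta_f$ and $|r^I_t|\le C/M$, so this trajectory is safe for a suitable $C_0$. In all settings, therefore, $J^c(\w_I)\le J(\tilde{\z}+\mathbf r^I)$.

Let $\partial I$ be the set of times in $I$ within distance $M+L_f$ of $a$ or $b$. Convexity and the window property give
\[
J(\tilde{\z})\le\sum_{t\in I}\ell(z^c_t)+C\delta\norm{\w_I}^2+C\sum_{t\in\partial I}|w_t|^2 .
\]
A given time lies in some $\partial I$ with probability at most $CM/N$. Moreover, $\sum_I\norm{\mathbf r^I}^2\le CM^{-2}\norm{\w}^2$, so the corrections add at most $CM^{-1}\norm{\w}^2$ to the total cost. Summing over $I$ and taking expectations proves the claim.

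\subsection{Proof of Theorem~\ref{th:period}}
\emph{Part (a).} For $\p=(p_1,\dots,p_L)\in\mathcal W^L$, with $p_L$ the most recent entry, let
\[
\Psi(\p)=\sum_{i=1}^L\lceil i/s\rceil\,|p_i|^2 .
\]
Fix $\epsilon\in(0,1)$. For each $x\in\chi(\mathcal W^L)$, select an explanation $\hat{\p}(x)\in\mathcal W^L$ such that $\Psi(\hat{\p}(x))-\epsilon\norm{\hat{\p}(x)}^2\le\Psi(\p)$ for all explanations $\p\in\mathcal W^L$ of $x$. For $x=0$, take the zero past. For $x\ne0$, such a choice exists by \eqref{eq:chi}.

At time $t_j$, the scheme sets its window to $\p_j^+=\hat{\p}(x_{t_j})$. It then applies the inputs given by $\Phi$ while shifting the observed disturbances into the window. The resulting window $\p^-_{j+1}$ explains $x_{t_{j+1}}$, so the scheme is well defined and safe. We start at $t_{-1}<0$ with zero windows.

Let $\q^j=(w_{t_j},w_{t_j+1},\dots)$. The cost incurred on $[t_j,t_{j+1})$ equals $J(\z^+(\p^+_j,\q^j))-J(\z^+(\p^-_{j+1},\q^{j+1}))$. Telescoping and Lemma~\ref{le:exchange} bound the total cost by
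\begin{equation}
\label{eq:telescope}
J(\pol,\w)+\gamma^2\sum_j\big(\norm{\p_j^+}^2+\norm{\w_{[t_j,t_j+L)}}^2\big).
\end{equation}
Let $n_t$ be the number of re-planning times in $(t,t+L]$. A shift by $s$ lowers the weight of every old entry by one, so
\[
\Psi(\p^+_{j+1})-\epsilon\norm{\p^+_{j+1}}^2\le\Psi(\p^-_{j+1})=\Psi(\p^+_j)-\norm{\p^+_j}^2+\sum_{t_j\le t<t_{j+1}}n_t|w_t|^2 .
\]
Summing and using $\Psi(\p)\ge\norm{\p}^2$ gives $(1-\epsilon)\sum_j\norm{\p_j^+}^2\le\sum_tn_t|w_t|^2$. By \eqref{eq:telescope}, the regret is at most
\[
\gamma^2\sum_t\Big(1+\frac{\#\{j:\ t-L<t_j\le t+L\}}{1-\epsilon}\Big)|w_t|^2 .
\]
The count is at most $\lceil2L/s\rceil$, and its mean over the phases is $2L/s$. Since $\epsilon$ is arbitrary, both claims follow.

\emph{Part (b).} Let $\F_s$ be the block diagonal part of $\F$ for the intervals $[js,(j+1)s)$. Put $k=\lceil\log_2\max\{1,L/s\}\rceil$. We first show that
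\begin{equation}
\label{eq:cross}
\norm{\F-\F_s}\le(k+17)\gamma .
\end{equation}
Each difference $\F_{2^{i+1}s}-\F_{2^is}$ consists of submatrices of the Hankel matrix on disjoint rows and columns. By Lemma~\ref{le:identity}, its norm is at most $\gamma$.

Now use blocks of length $2^ks\ge L$. The first block superdiagonal of $\F$ has norm at most $\gamma$ for the same reason. To bound the blocks above it, select each block index independently with probability $1/2$. Let $\mathbf P$ project onto the selected blocks, and let $\mathbf P'$ project onto the blocks $j$ such that none of $j-1,j,j+1$ is selected. If $\w=\mathbf P\w$, the window property gives $\mathbf P'\mathbf v=0$ under $\pol$. Hence $\norm{\mathbf P'\F\mathbf P}\le\gamma$. The remaining part of $\F$ equals $16\,\E[\mathbf P'\F\mathbf P]$, which proves \eqref{eq:cross}.

Let $\bar\gamma=\gamma+\norm{\F-\F_s}$. For a past $\p$ of length $js$, $j\ge0$, define
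\[
D(\p)=\bar\gamma^2\norm{\p}^2-\sum_{t<js}|v_t+(\F_s\p)_t|^2,
\]
where $\mathbf v$ is generated by $\pol$. Lemma~\ref{le:identity} gives $D\ge0$. Let $V(x)$ be the infimum of $D$ over all such pasts that explain $x$. At time $js$, the scheme selects an explanation with $D\le V(x_{js})+\epsilon|x_{js}|^2$, taking the empty past if $x_{js}=0$, and continues as $\pol$ would. Appending the next $s$ disturbances gives an explanation of $x_{(j+1)s}$. The scheme is thus well defined and safe. Since $\F_s$ has identical diagonal blocks,
\[
V(x_{(j+1)s})\le V(x_{js})+\epsilon|x_{js}|^2+\sum_{js\le t<(j+1)s}\big(\bar\gamma^2|w_t|^2-|v_t+(\F_s\w)_t|^2\big).
\]
Write $Y_j=\sum_{t<js}|v_t+(\F_s\w)_t|^2$. Summing and using stability of $A_c$, we obtain
\[
Y_j\le\bar\gamma^2\norm{\w}^2+\epsilon\sum_{t<js}|x_t|^2\le\bar\gamma^2\norm{\w}^2+C\epsilon\big(Y_j+\norm{\w}^2\big).
\]
Let $j\to\infty$, apply Lemma~\ref{le:identity}, and let $\epsilon\to0$. This gives $\gamma_s\le\gamma+2\norm{\F-\F_s}$, and \eqref{eq:cross} completes the proof.

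\subsection{Proof of Proposition~\ref{pr:single}}
Split the residual $\mathbf v+\F\w$ at the end of the past. Its first part has the form $e_{\p}+\mathbf H\q$, where $e_{\p}\in\mathbb{R}^{ms}$ depends only on $\p$ and $\mathbf H$ is linear. Its second part depends only on $\q$ and the continuation. Let $b(\p,\q)$ be the squared norm of the second part under $\z^+(\p,\q)$, and define $b(\nu,\q)$ in the same way. The regret bound of $\pol$ reads
\begin{equation}
\label{eq:informed}
|e_{\p}+\mathbf H\q|^2+b(\p,\q)\le\gamma^2\big(\norm{\p}^2+\norm{\q}^2\big).
\end{equation}

\emph{General policies.} Set $c_{\p}=\gamma^2\norm{\p}^2-|e_{\p}|^2$, which is non-negative by \eqref{eq:informed}. After expansion, \eqref{eq:informed} is affine in $(c_{\p},e_{\p},b(\p,\q))$. Let $(\bar c,\bar e)$ be the mean of $(c_{\p},e_{\p})$ under $\nu$. Convexity of the squared norm gives
\begin{equation}
\label{eq:mixed}
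b(\nu,\q)\le\bar c+|\bar e|^2+\gamma^2\norm{\q}^2-|\bar e+\mathbf H\q|^2 .
\end{equation}
Let $(c^*,e^*)$ minimize $c+|e|^2$ over the closed convex hull of the bounded set $\{(c_{\p},e_{\p}):\p\in\mathcal W^s,\ \chi(\p)=x\}$. First-order optimality gives $c_{\p}-c^*+2\langle e^*,e_{\p}-e^*\rangle\ge0$, that is,
\[
c^*+|e^*|^2+|e_{\p}-e^*|^2\le\gamma^2\norm{\p}^2 .
\]
If $x\ne0$, then $\norm{\p}$ is bounded away from zero by \eqref{eq:chi}. Approximating $(c^*,e^*)$ yields a finitely supported $\nu_x$ such that, for all explanations $\p$ of $x$,
\begin{equation}
\label{eq:center}
\bar c+|\bar e|^2+|e_{\p}-\bar e|^2\le(\gamma^2+\epsilon)\norm{\p}^2 .
\end{equation}
If $x=0$, the point mass at the zero past satisfies \eqref{eq:center}.

Put $f=e_{\p}+\mathbf H\q$ and $d=e_{\p}-\bar e$. By \eqref{eq:mixed} and \eqref{eq:center}, the regret satisfies
\[
|f|^2+b(\nu_x,\q)\le(\gamma^2+\epsilon)\big(\norm{\p}^2+\norm{\q}^2\big)+|f|^2-|d|^2-|f-d|^2 .
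\]
The last three terms sum to at most $|f|^2/2$, and \eqref{eq:informed} bounds $|f|^2$. This proves the factor $3/2$.

\emph{Linear policies.} The residual of $\pol$ is $\mathbf E\w$ for a linear map with $\norm{\mathbf E}\le\gamma$. Denote its two parts by $\mathbf E_-$ and $\mathbf E_+$. Put $\mathbf a=(\hat{\p}(x),\q)$ and $\mathbf d=(\p-\hat{\p}(x),0)$. The feasible set in \eqref{eq:qp} is convex, so $\langle\mathbf a,\mathbf d\rangle\ge0$. For any vectors $\xi$ and $\zeta$, Young's inequality bounds both $\norm{\xi+\zeta}^2$ and $\norm{\xi}^2$ by $\frac43\norm{\xi+\zeta/2}^2+\norm{\zeta}^2$. The regret is therefore
\begin{align*}
\norm{\mathbf E_-(\mathbf a+\mathbf d)}^2+\norm{\mathbf E_+\mathbf a}^2&\le\tfrac43\norm{\mathbf E(\mathbf a+\mathbf d/2)}^2+\norm{\mathbf E\mathbf d}^2\\
&\le\tfrac43\gamma^2\big(\norm{\mathbf a}^2+\langle\mathbf a,\mathbf d\rangle+\norm{\mathbf d}^2\big)\le\tfrac43\gamma^2\norm{\mathbf a+\mathbf d}^2 .
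\end{align*}

\subsection{Proof of Theorem~\ref{th:main}}
Take $L=\lceil s^{2/3}\rceil$, with $s$ so large that $s\ge4L$, and let $\pol$ be given by Proposition~\ref{pr:window}. In (S), Theorem~\ref{th:period}(a) proves the claim.

In (U) and (C), let $\bm\mu$ be the scheme that follows $\z^+(\nu_{x_{js}},\cdot)$ from each time $js$, with $\nu_x$ from Proposition~\ref{pr:single} and $\epsilon=1/s$. On $[js+L,(j+1)s)$, its trajectory coincides with that of $\pol$, and so does its state at time $(j+1)s$. It is thus well defined and safe.

For the analysis, draw $c$ uniformly from $\{L,\dots,s-L\}$ and set $I_j=[(j-1)s+c,js+c)$. Let $\z^j$ be the trajectory of Proposition~\ref{pr:single} for the disturbance $1_{I_j}\w$, with its past on $[(j-1)s,js)$. The clairvoyant policy may stay at rest during the initial zeros, so
\[
J(\z^j)\le J^c(\w_{I_j})+(\kappa\gamma^2+1/s)\norm{\w_{I_j}}^2 .
\]
By the window property, the trajectory of $\bm\mu$ equals $\z^j$ on $I_j$, except on the first $L$ steps of $I_j$. On those steps, it equals the trajectory of $\pol$. A given time is such a step with probability at most $2L/s$. Hence
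\[
J(\bm\mu,\w)\le\E\sum_jJ(\z^j)+\frac{2L}{s}J(\pol,\w).
\]
Lemma~\ref{le:split} with $N=s/2$ now gives
\[
J(\bm\mu,\w)-J^c(\w)\le\big(\kappa\gamma^2+CL/s+Cs^{-1/2}\big)\norm{\w}^2 .
\]
It remains to substitute $\gamma^2\le\gamma_\star^2+CL^{-1/2}$.

\subsection{Proof of Theorem~\ref{th:lower}}
\emph{1) Pipelines:} A \emph{job} is a finite horizon problem with stages $0,\dots,d$. Its state is a list of \emph{registers}, which is empty at stage $0$. From one stage to the next, a register is carried over, loaded with an input, or dropped, and every register receives additive noise. A \emph{signal} played at stage $k$ is a register that holds only noise and exists only at stage $k+1$. Each stage has its own quadratic cost, constraints, and noise range. In (C) and (S), we also confine the registers to a box so large that they never approach its boundary.

The plant stacks the states and inputs of all stages, so that a new job is launched at each time. Its matrix $A$ is nilpotent, which gives Assumption~\ref{as:1}. Jobs do not interact, so the regret of a safe policy is the sum of non-negative regrets of the jobs. A policy for one job with regret gain $\gamma$ yields a policy for the plant with window $d$ and regret gain at most $\gamma$. Jobs already under way at time $0$ cause no difficulty, since their clairvoyant policy has fewer options.

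Let $\epsilon>0$ be chosen after all other parameters. A \emph{light} register is represented in the plant state by $\epsilon$ times its content. Its noise thus enters the disturbance energy with weight $\epsilon^2$. All costs, constraints, and noise ranges below refer to contents.

\emph{2) Episodes:} Fix a safe scheme. Certain stages are \emph{checkpoints}, and their mutual distances are multiples of $s$. An \emph{episode} attacks one job, launched so that it passes its checkpoints at re-planning times. All other jobs launched within $d$ steps of it are \emph{muted}: their signals are zero, and noise sets their registers to fixed values. Unspecified noise is zero.

The attack depends on a secret, but it keeps the registers of the attacked job at fixed values at the checkpoints. The whole plant state at a checkpoint is then a fixed vector $\bar x$. By \eqref{eq:scheme}, the input there is $\mu_t(\bar x)$. We may therefore select the secret knowing the inputs at stage $0$ and at all checkpoints. If some $\mu_t(\bar x)$ violates an input bound, we treat it as zero in this selection. The attack then reaches the first such $\bar x$, which contradicts safety.

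Since the scheme is deterministic, an episode is a fixed disturbance sequence. Episodes can be repeated indefinitely on disjoint time intervals. If each has regret at least $\rho$ and energy at most $\mathcal E$, then $\gamma_s^2\ge\rho/\mathcal E$, even when \eqref{eq:gain} includes an additive constant. A job with a single checkpoint works for every $s$.

\emph{3) Coupling inputs to later signals:} Let $\alpha_j$ be an input with cost $|\alpha_j|^2$. Load it into a light register $b_j$ that is carried to the last stage. For each signal $\omega_l$ played at the same or a later stage, add the cost $|\epsilon b_j+T_{jl}\omega_l/\epsilon|^2$ at the stage where this signal is held. Set $T_{jl}=0$ for earlier signals. The part of the job cost that depends on $\alpha$ is
\[
\alpha^\top D\alpha+2\alpha^\top(T\omega+\xi),\qquad I\preceq D\preceq(1+O(\epsilon^2))I,\qquad |\xi|=O(\epsilon)\norm{\w},
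\]
where $\w$ is the disturbance of the job. Against the unconstrained benchmark, it contributes $|D^{1/2}\alpha+D^{-1/2}(T\omega+\xi)|^2$ to the regret. The square root of this contribution is
\begin{equation}
\label{eq:gadget}
|\alpha+T\omega|+O(\epsilon)\big(|\alpha|+\norm{\w}\big).
\end{equation}

\emph{4) The factor $4/3$ and the logarithmic bound:} Let $\sigma=2$ and $K=1$ in part (a), and let $\sigma=\max\{s,2\}$ in part (b). Put $d=K\sigma+1$, with checkpoints $\sigma,2\sigma,\dots,K\sigma$. Take a matrix $E$ of size $K+1$ with $\norm{E}\le1$, and let $T$ be its upper triangular part, including the diagonal. At stage $j\sigma$, $0\le j\le K$, there is a scalar input $\alpha_j$, and a signal $\omega_j\in[-1,1]$ is played. Couple them as in step 3. The light registers have noise in $[-M,M]$, where $M=2\norm{T}+1$.

The policy $\alpha=(E-T)\omega$ is causal, and its regret gain is at most $1+O(\epsilon)$ by \eqref{eq:gadget}. In (C), add input bounds so loose that this policy has a positive margin.

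In an episode, the noise keeps all light registers at zero. The attacked job receives a unit vector $\omega$ with $|T\omega|=\norm{T}$. Its sign is the secret. Since $\sigma\ge2$, the plant state is zero at all checkpoints, and we choose the sign so that $\alpha^\top T\omega\ge0$. The regret is at least $\norm{T}^2-O(\epsilon)$, and the energy is at most $1+O(\epsilon^2)$. If an input of a job in the episode exceeds $M$ in modulus, we stop the disturbances instead. By \eqref{eq:gadget}, this job alone then has regret at least $\norm{T}^2$. Thus $\gamma_s^2\ge\norm{T}^2-O(\epsilon)$.

For part (a) in (U), take
\[
E=\frac1{\sqrt3}\begin{bmatrix}\sqrt2&1\\-1&\sqrt2\end{bmatrix}.
\]
This matrix is orthogonal, and $|T\omega|^2=4/3$ for $\omega=(1,\sqrt2)/\sqrt3$. For part (b) in (U) and (C), take $E_{jl}=1/(\pi(l-j+\frac12))$. This is a section of a Toeplitz operator with a unimodular symbol, so $\norm{E}\le1$. Moreover,
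\[
\norm{T}\ge\frac{\mathbf 1^\top T\mathbf 1}{K+1}\ge\frac1\pi\Big(\sum_{k=0}^K\frac1{k+1/2}-1\Big)\ge\frac{\log(K+1)}{\pi}.
\]

\emph{5) The factor $3/2$:} Let $N$ be large and $\eta>0$ small. Define
\[
\Delta=\{p\in\mathbb{R}^N:p\ge0,\ \mathbf 1^\top p\le1\},\qquad\Delta_\eta=\Delta+[-\eta/\sqrt N,\eta/\sqrt N]^N .
\]
For $p\in\Delta_\eta$, let $\bar p$ be its Euclidean projection onto $\Delta$. Then $|p-\bar p|\le\eta$ and $|\bar p|\le|p|$. Consider the following job, whose only checkpoint is stage $2$.
\begin{itemize}
\item At stage $0$, the input is $\alpha\in[-1,1]^N$, and a signal $p\in\Delta_\eta$ is played.
\item At stage $1$, the input $r\in[-2,2]$ must satisfy $r\ge p_i-2\eta$ for all $i$. It is loaded into a light register $\hat r$, which is carried to stage $3$ and has noise in $[-4,\eta]$ at both steps.
\item At stage $2$, the input $y\in\mathbb{R}^N$ must satisfy $\sum_i|y_i|\le2$. It is loaded into a light register $\hat y$ with noise in $[-\eta,4]^N$. A signal $q\in\Delta_\eta$ is played.
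\item At stage $3$, the input $\zeta\in[-2,2]$ must satisfy $\zeta\ge\hat r+q_i-\hat y_i-1-5\eta$ for all $i$.
\end{itemize}
Couple $\alpha$ to both $p$ and $q$ with coefficient $1/\sqrt2$, through a light register $b$ with noise in $[-1,1]^N$. The other inputs cost $\zeta^2+\epsilon(r^2+|y|^2)$. Up to the error in \eqref{eq:gadget}, the regret of a job is
\[
|\alpha+(p+q)/\sqrt2|^2+\zeta^2+\epsilon(r^2+|y|^2).
\]

To bound $\gamma_\star$, let $j$ maximize $\bar p_j$ and play
\[
\alpha=0,\qquad r=\bar p_j,\qquad y=re_j,\qquad\zeta=\max_i(r+\bar q_i-y_i-1)_+ .
\]
Every constraint holds with slack at least $\eta$, and the inputs are bounded by a multiple of $|p|+|q|$. This verifies Assumption~\ref{as:2}. The term $i=j$ in $\zeta$ is zero. For $i\ne j$,
\[
2(r+\bar q_i-1)\le(\bar p_j-\bar p_i)+(\bar q_i-\bar q_j)\le\sqrt2\,|\bar p-\bar q|\le\sqrt2\,|p-q| .
\]
Thus $\frac12|p+q|^2+\zeta^2\le|p|^2+|q|^2$, and $\gamma_\star^2\le1+O(\epsilon)$.

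To mute a job, set $b=0$, $\hat r=-2$, and $\hat y=2\cdot\mathbf 1$. In the attacked job, play $p=q=e_i$ for a secret $i$, and keep $b=0$. Safety forces $r\ge1-2\eta$, so the noise can set $\hat r=1-2\eta$. Hence $\alpha$ and $y$ do not depend on $i$. Safety also forces $\zeta\ge1-y_i-7\eta$, and therefore $\zeta^2\ge1-2y_i-14\eta$. The mean of $|\alpha+\sqrt2e_i|^2$ over $i$ is at least $2-2/N$, and the mean of $y_i$ is at most $2/N$. Some $i$ thus gives regret at least $3-6/N-14\eta-O(\epsilon)$, with energy at most $2+O(\epsilon^2)$. This proves part (a) in (C).

\emph{6) The factors $2$ and $K+1$:} Take $K$, $\sigma$, $d$, and the checkpoints as in step 4. Let $\lambda>0$ be small, $\eta=\lambda/(\sigma+1)$, and $N\ge2(K+1)/\lambda$. The job has light registers $g^0,\dots,g^K\in\mathbb{R}^N$.
\begin{itemize}
\item At stage $j\sigma$, $0\le j\le K$, an input $y^j$ with $\sum_i|y^j_i|\le2$ is loaded into the new register $g^j$, with noise in $[-\eta,4]^N$. If $j<K$, a light signal $p^{j+1}\in\Delta_\eta$ is played. If $j=K$, an ordinary signal $q\in\Delta_\eta$ is played.
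\item At stage $j\sigma+1$, $j<K$, each $g^l$ with $l\le j$ is overwritten by an input $h^{l,j}$, with noise in $[-\eta,(K+2)\lambda]^N$. The input must satisfy
\[
-\lambda\mathbf 1\le h^{l,j}\le\min\{g^l,p^{j+1}\}+\lambda\mathbf 1 .
\]
\item At stage $d$, the inputs $\zeta^0,\dots,\zeta^K\in[-2,2]$ must satisfy $\zeta^l\ge2(q_i-g^l_i)-1-3\lambda$ for all $i$.
\end{itemize}
At all other steps, the registers $g^l$ are carried with noise in $[-\eta,\eta]^N$. There is no state cost. The inputs $\zeta^l$ have weight $1$, and all other inputs have weight $\epsilon^3$. Below, $C_K$ denotes constants that depend only on $K$.

Put $\bar p^0=0$, $m^l=\min\{\bar p^l,\dots,\bar p^K\}$, and $f(m)=\max_i(2(\bar q_i-m_i)-1)_+$. Consider the causal policy
\[
y^j=\bar p^j,\qquad h^{l,j}=\min\{\bar p^l,\dots,\bar p^{j+1}\},\qquad\zeta^l=f(m^l).
\]
Noise lowers a register by at most $\sigma\eta$ between being written and being read. Every constraint therefore holds with slack at least $\eta$. The $\ell_2$ gain is finite, so Assumption~\ref{as:2} holds.

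Along any safe trajectory, the final register $g^l$ with $l<K$ has been capped by each of $p^{l+1},\dots,p^K$. Hence $g^l\le m^{l+1}+C_K\lambda\mathbf 1$, and the clairvoyant cost is at least $\sum_{l=1}^Kf(m^l)^2-C_K\lambda$. The inputs $\zeta^l$ of our policy cost $\sum_{l=0}^Kf(m^l)^2$, and $m^0=0$. Its other inputs cost $O(\epsilon^3)\sum_j|p^j|^2=O(\epsilon)\norm{\w}^2$. If $\max_i\bar q_i\le1/2$, all $\zeta^l$ vanish. Otherwise $|q|\ge1/2$, and the regret is at most $f(0)^2+C_K\lambda+O(\epsilon)\norm{\w}^2$, where $f(0)\le|q|$. The squared regret gain is thus at most $1+C_K\lambda+O(\epsilon)$.

To mute a job, raise each new register to $2\cdot\mathbf 1$ and each overwritten register to $\lambda\mathbf 1$. In the attacked job, play $p^1=\dots=p^K=q=e_i$ for a secret $i$. Raise the registers overwritten at stage $j\sigma+1$ to $(j+2)\lambda\mathbf 1$. The checkpoint states are then fixed, so $y^0,\dots,y^K$ are known in advance. Choose $i$ with
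\[
\sum_{j=0}^K|y^j_i|\le\frac{2(K+1)}{N}\le\lambda .
\]
We check by induction that this noise is admissible. At stage $j\sigma+1$, we have $g^l_i\le(j+1)\lambda$ for all $l\le j$, and $p^{j+1}$ vanishes outside coordinate $i$. Safety thus forces $-\lambda\mathbf 1\le h^{l,j}\le(j+2)\lambda\mathbf 1$, so the required noise lies in $[0,(K+2)\lambda]^N$.

At the last stage, $g^l_i\le(K+1)\lambda$ for every $l$, so the scheme pays at least $K+1-C_K\lambda$ on this job. All noise on its registers is non-negative. The clairvoyant policy can therefore play $y^j=h^{l,j}=e_i$ and $\zeta^l=0$, at cost $O(\epsilon^3)$. The episode has energy at most $1+O(\epsilon^2)$. Taking $\lambda$ and then $\epsilon$ small proves part (b) in (S). The choice $K=1$, $\sigma=2$ proves part (a).

\end{document}
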